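# Oracle-Efficient Multiple-Source Adaptation by Bilevel Optimization with Signed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has many examples from each of $K$ sources and few from a target that is an unknown mixture of them. Mansour, Mohri, Ro, Suresh and Wu showed that $\tilde O(K/\epsilon^2)$ target examples suffice for excess risk $\epsilon$, whatever the complexity $d$ of the model class. Their algorithm, however, trains a number of models that is exponential in $K$. We give an algorithm that uses $O(K/\epsilon^2)$ target examples and polynomially many calls to a weighted training oracle, without any convexity assumption. Its excess risk is minimax optimal up to a constant when $d\ge K^{3/2}$. The algorithm tunes source weights on validation data and allows them to be negative. We show that black-box searches over nonnegative weights need exponentially many calls. We also show that two further features of the exhaustive algorithm, pooling across sources and a constant-factor response to misspecification, are impossible with polynomially many calls.

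## 1 Introduction

Multiple-source adaptation is the problem of learning a model for a target distribution when most of the available data come from other distributions. Training on the target sample alone is inaccurate if that sample is small. Training on a fixed combination of the sources is inaccurate if the combination is wrong. A natural remedy is to let the sources fit the model and to spend the target sample only on choosing the combination.

Let $l(\theta;z)$ be the loss of a model $\theta\in\Theta$ at a data point $z$. Node $0$ is the target, and the nodes in $\mathcal K=\{1,\dots,K\}$, $K\ge2$, are the sources. Node $k$ has distribution $p_k$ and risk $L_k(\theta)=\mathbb E_{z\sim p_k}l(\theta;z)$. The goal is to make the excess risk
$$\mathcal E(\theta):=L_0(\theta)-\inf_{\theta'\in\Theta}L_0(\theta')$$
small. The target holds $n_0$ i.i.d. points and each source holds $2n$, all independent. With $\Delta_K$ the probability simplex, the distance from the target to the mixtures of the sources is
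$$G:=\min_{\lambda\in\Delta_K}G(\lambda),\qquad G(\lambda):=\sup_{\theta\in\Theta}\Big|L_0(\theta)-\sum_{k\in\mathcal K}\lambda_kL_k(\theta)\Big|.$$
In particular, $G=0$ if $p_0$ is a mixture of $p_1,\dots,p_K$.

Let $\widehat L_k$ be the average loss on the first $n$ points of source $k$. The other $n$ points are held out. Write $v(\theta)=(\widehat L_1(\theta),\dots,\widehat L_K(\theta))$. Training with weights $w$ means computing
$$\widehat\theta(w)\in\arg\min_{\theta\in\Theta}\ \langle w,v(\theta)\rangle.\tag{1}$$
Huang, Lin, Street and Baek [12] treat (1) as the inner problem of a bilevel program. Its outer problem adjusts $w$ using the validation loss of $\widehat\theta(w)$. We apply this idea to a question they do not study: how many times must (1) be solved when the model class is arbitrary?

The benchmark is the LMSA algorithm of Mansour et al. [21]. It solves (1) on a grid of $\Delta_K$ and keeps the model with the best validation loss. For a class of complexity $d$, its excess risk is, with high probability, at most
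$$\tilde O\Big(\sqrt{K/n_0}\Big)+\min_{\lambda\in\Delta_K}\Big\{\tilde O\Big(\|\lambda\|_2\sqrt{d/n}\Big)+2G(\lambda)\Big\}.\tag{2}$$
The first term does not involve $d$, but the grid has about $(Kn_0)^{(K-1)/2}$ points. To our knowledge, it has remained open whether such a guarantee is possible with polynomially many training runs.

Our *main contribution* is to determine which parts of (2) survive. With polynomially many calls to (1) we obtain expected excess risk
$$O\Big(\sqrt{K/n_0}+\sqrt{(d+K^{3/2})/n}+KG\Big).$$
For mixture targets and $d\ge K^{3/2}$, the better of this bound and local training is the minimax rate, with no logarithmic loss. Compared with (2), the factor $\|\lambda\|_2$ is missing and $G$ is multiplied by $K$. We prove that both changes are necessary, up to logarithmic factors.

## 2 Related Work

The closest work is [21]. Besides (2), it proves an $\Omega(\sqrt{K/n_0})$ lower bound and proposes two faster procedures. One is coordinate descent over exponentially many base models. The other is a nonconvex min-max reformulation that is solved heuristically. Neither comes with a polynomial bound on the work needed to reach (2). We go beyond [21] in three ways. First, we reduce the number of training runs from exponential to polynomial. Second, our in-expectation bound has no logarithm in the target term. Third, we prove lower bounds on the number of runs.

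Other work on this problem does not give an efficient global guarantee for general classes. Faw et al. [8] search the simplex with a tree under strong convexity, assuming exact validation losses. Konstantinov and Lampert [17] and Deng et al. [7] choose weights from empirical discrepancies, whose estimation error is of order $\sqrt{d/n_0}$ in general. The latter prove convergence to a stationary point, and they note the absence of a convergence guarantee in [21]. Wegel et al. [22] obtain $\tilde O(\sqrt{K/n_0})$ under a weaker monotonicity assumption. They assume known source risks and cover the Pareto front, which can take exponentially many models. The analysis in [12], from which we take the bilevel architecture, requires a smooth and strongly convex inner problem.

Our outer update uses several tools from online linear optimization:

- perturbed leaders [14] and their Gaussian potential [1];
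- stability arguments through $\chi^2$-divergence, as in [4];
- least-squares loss estimates [6] and multiplicative weights [9];
- determinant-increasing designs [3, 16] and designs based on Gaussian width [15].

Perturbed leaders have recently been developed for linear bandits by Lévy et al. [19] and, with adaptive Gaussian perturbations, by Wei [23]. In a linear bandit, the expected loss is linear in the features. Our features $v(\theta)$ are training losses, and the oracle overfits them. Treating this error as generic misspecification would multiply it by $K$. The main new ingredient is a set of control problems that removes this factor.

Our lower bounds hide a good hypothesis from an optimization oracle, a strategy also used in online learning [11, 24]. Lemma 5 is a variant of the random polytope inclusion of Litvak et al. [20]. Kakade et al. [13] observed that a restricted approximation oracle can prevent exploration. Theorem 4 shows a related effect for an exact oracle. Linear bandits are known to amplify misspecification by the square root of the dimension [18]. The amplification in Theorem 3 is linear in $K$ and is caused by the limit on oracle calls.

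## 3 Generalization Performance and Oracle Complexity

Throughout, $c$ and $C$ denote positive universal constants, and $\|x\|_A^2=x^\top Ax$. We assume the usual measurability of suprema and of the oracle.

**Assumption 1 (Bounded loss and covering numbers).** The loss takes values in $[0,1]$. There is an integer $d\ge1$ such that, for every finitely supported probability measure $\mathbb Q$ and every $\epsilon\in(0,1]$, the class $\{l(\theta;\cdot):\theta\in\Theta\}$ has an $\epsilon$-cover in $L_2(\mathbb Q)$ of size at most $(e/\epsilon)^d$.

**Assumption 2 (Training oracle).** An oracle returns a solution $\widehat\theta(w)$ of (1) for any $w\in\mathbb R^K$.

For binary and multiclass classification, negative weights amount to relabeling. Assumption 2 then asks only for ordinary weighted empirical risk minimization (ERM); see Appendix A. The results of this section are proved in Appendix C.

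**Theorem 1 (Polynomially many calls suffice).** Under Assumptions 1 and 2, Algorithm 2 makes at most
$$Q_0=C\big(K^5n_0+K^2n_0^2+K\ln^2(Kn)\big)$$
oracle calls and returns $\bar\theta\in\Theta$ with
$$\mathbb E\,\mathcal E(\bar\theta)\le C\left(\sqrt{\frac K{n_0}}+\sqrt{\frac{d+K^{3/2}}n}+KG\right).\tag{3}$$
It does not need to know $d$ or $G$. Its remaining work consists of $\mathrm{poly}(K,n,n_0)$ loss evaluations, random draws and real arithmetic operations.

The next two theorems concern binary classification with zero-one loss, and they allow a much stronger learner. A *$Q$-call learner* sees all the data and has unlimited computation. It accesses the class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ through at most $Q\ge2$ ERM calls. Each call may use any weighted, labeled points of $\mathcal X$ and returns the entire truth table of a minimizer. The learner may be randomized and may output any classifier. An *instance* specifies the class, the distributions and the oracle's tie-breaking rule.

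**Theorem 2 (Pooling needs many calls).** Let $K$ be even and $d\ge C\ln(QKnn_0)$. For every $Q$-call learner there is an instance with $|\mathcal H|\le2^d$, in which half of the sources are identical to the target, such that the expected excess risk is at least
$$c\min\left\{1,\sqrt{\frac d{n_0}},\sqrt{\frac d{n\ln Q}}\right\}.$$

On these instances, (2) applies with $\|\lambda\|_2^2=2/K$. For example, if $d=n=n_0=K^2$, the bound of [21] is $O(\sqrt{\ln K/K})$. Matching it within a constant factor requires $Q=\exp(\Omega(K/\ln K))$.

**Theorem 3 (Misspecification costs a factor $K$).** Let $K$ be even, $\bar G>0$ and $d\ge C(K\ln K+\ln(Qn_0))$. For every $Q$-call learner, even one that knows the source distributions, there is an instance with $|\mathcal H|\le2^d$ and $G\le\bar G$ such that the expected excess risk is at least
$$c\min\left\{1,\sqrt{\frac d{n_0}},\frac{K\bar G}{\ln Q}\right\}.$$

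For $\bar G\ge0$, let $\mathfrak R_Q$ be the minimax expected excess risk of $Q$-call learners over binary instances that satisfy Assumption 1 and have $G\le\bar G$.

**Corollary 1.** Let $K$ be even, $Q\ge Q_0$ and $d\ge C(K^{3/2}+\ln(Qn_0))$. Define
$$r(\gamma):=\min\Big\{1,\ \sqrt{d/n_0},\ \sqrt{K/n_0}+\sqrt{d/n}+K\gamma\Big\}.$$
Then $c\,r(\bar G/\ln Q)\le\mathfrak R_Q\le C\,r(\bar G)$. When $\bar G=0$, the condition $d\ge K^{3/2}$ suffices, and the lower bound also holds for learners with unlimited calls.

Finally, we show why the weights must leave the simplex. A *weight search* calls only (1), observes the data only through the per-example losses of returned models, and outputs one of those models. Both LMSA and Algorithm 2 are weight searches.

**Theorem 4 (Nonnegative weights need exponentially many calls).** Let $K$ be a multiple of $4$, and let $n$ and $n_0$ be arbitrary. Consider a randomized weight search that makes at most $\frac12e^{K/32}$ calls, all with $w\in\Delta_K$. There is an instance with losses in $[0,1]$, $|\Theta|\le2^K$ and a mixture target on which its expected excess risk is at least $1/16$.

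## 4 Bilevel Optimization Algorithm with Signed Weights

For a general class, the map $w\mapsto\widehat\theta(w)$ is discontinuous, so the implicit gradient used in [12] is unavailable. Instead, we perturb $w$, train several models, and regress their validation losses on their training losses.

For a finitely supported nonnegative measure $\pi$ on $\Theta$ and a function $y:\Theta\to\mathbb R$, define
$$A(\pi)=\frac1nI+\int v(\theta)v(\theta)^\top d\pi(\theta),\qquad R_\pi[y]=A(\pi)^{-1}\int v(\theta)\,y(\theta)\,d\pi(\theta).$$
Algorithm 1 chooses the shape of the perturbation from the training data alone.

> **Algorithm 1: Initial design**
>
> 1. Set $\pi=0$ and $N_0=\lceil4\ln(n(1+3K\ln(1+n)))\rceil$.
> 2. Draw independent $\xi_1,\dots,\xi_{N_0}\sim\mathcal N(0,A(\pi)^{-1})$ and compute the models $\widehat\theta(\pm\xi_i)$.
> 3. If one of these models $\theta$ has $\|v(\theta)\|^2_{A(\pi)^{-1}}>4K$, replace $\pi$ by $(1-\frac1{2K})\pi+\frac1{2K}\delta_\theta$ and go to step 2.
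> 4. Return $\pi_0=\pi$ and $A_0=A(\pi)$.

If $L_0=\sum_k\lambda_kL_k$, then $R_\pi[L_0]$ estimates $\lambda$. Its bias is $\sum_k\lambda_kb_k$, where $b_k=R_\pi[L_k]-e_k$. This bias is small in the directions represented in $\pi$. It may be large in the direction of a good model that the oracle has not yet returned.

However, each $b_k$ can be observed up to noise. It is enough to apply the same regression to held-out data from source $k$, for which the correct answer is $e_k$. We therefore run $K$ *control problems* beside the target problem. Control $k$ searches for models on which the accumulated bias $b_k$ is large, and it adds those models to the regression. A distribution $q$ gives more regression weight to the controls that have found more bias.

> **Algorithm 2: Weight tuning with source controls**
>
> Set $m=\lceil\sqrt K\rceil$ and $T=\min\{n_0,\lfloor n/m\rfloor\}$. If $T<K$, return $\widehat\theta(0)$.
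>
> Set $\eta=\frac15\sqrt{K/T}$, $\beta=1/(5\sqrt T)$ and $N=K^4+KT$. Obtain $(\pi_0,A_0)$ from Algorithm 1. Initialize the vectors $w_0,\dots,w_K\in\mathbb R^K$ at zero and $q\in\Delta_K$ at the uniform distribution.
>
> For $t=1,\dots,T$:
>
> 1. For $k=0,\dots,K$, let $P_k$ be the empirical distribution of the $N$ models $\widehat\theta(w_k+\xi_{k,i})$, where the $\xi_{k,i}\sim\mathcal N(0,A_0^{-1})$ are fresh and independent.
> 2. Set $\pi=\pi_0+P_0+\sum_{k\in\mathcal K}(q_k+1/K)P_k$.
> 3. Let $y_0(\theta)$ be the loss at the $t$-th target point. For $k\in\mathcal K$, let $y_k(\theta)$ be the average loss on $m$ unused held-out points of source $k$.
> 4. Set $g_0=R_\pi[y_0]$, and set $g_k=e_k-R_\pi[y_k]$ for $k\in\mathcal K$.
> 5. For $k=0,\dots,K$, compute
> $$x_k=\int v\,dP_k,\qquad \sigma_k=\Big(\int\langle v,g_k\rangle^2dP_k\Big)^{1/2},\qquad r_k=-\langle x_k,g_k\rangle+2\eta\|g_k\|_{A_0}\sigma_k.$$
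> 6. Update $w_k\leftarrow w_k+\eta g_k$ for $k=0,\dots,K$. Update $q_k\leftarrow q_ke^{\beta r_k}$ for $k\in\mathcal K$ and normalize $q$.
>
> Return a model $\bar\theta$ drawn from the distribution $P_0$ of a uniformly random round.

Each target point is used once, and only to evaluate models. It never enters the inner problem.

## 5 Conclusion

Tuning signed source weights on validation data attains the optimal target sample size for multiple-source adaptation with polynomially many training runs. For binary classification with $d\gtrsim K^{3/2}+\ln(Qn_0)$, Corollary 1 determines the best excess risk under this budget, up to a logarithm on the misspecification term.

We do not know whether the $K^{3/2}$ in (3) can be replaced by $K$. This matters only if both $d<K^{3/2}$ and $n<\sqrt K\,n_0$. Our results concern black-box access to the class, and we have not optimized the polynomial $Q_0$. For convex surrogate losses, negative weights can make (1) nonconvex, so Assumption 2 is then stronger than convex training.

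## A Examples Satisfying Assumptions 1 and 2

Assumption 1 holds for every class of at most $2^d$ models with losses in $[0,1]$. By Haussler's bound [10], it also holds for every zero-one loss class of VC dimension $d'$, with $d=O(d')$.

For classification with a finite label set $\mathcal Y$,
$$-\mathbf 1[h(x)\ne y]=\sum_{y'\ne y}\mathbf 1[h(x)\ne y']-(|\mathcal Y|-1).$$
An example with weight $-a<0$ can therefore be replaced by one copy with weight $a$ for each other label. The objective changes only by a constant. One call to (1) is thus one ERM call with nonnegative weights.

## B Technical Lemmas

We use the standard symmetrization, Dudley, McDiarmid, Hoeffding and Gaussian Poincaré inequalities; see [5].

**Lemma 1.** Let $\rho=\sup_\theta\big(\sum_{k\in\mathcal K}(L_k(\theta)-\widehat L_k(\theta))^2\big)^{1/2}$. Under Assumption 1, $\mathbb E\rho\le C\sqrt{(d+K)/n}$.

*Proof.* For a unit vector $u\in\mathbb R^K$, let $Z_u=\sup_\theta\sum_ku_k(L_k-\widehat L_k)(\theta)$. Let $z_{k,i}$ be the training points and $\varepsilon_{k,i}$ independent random signs. Given the data, the process
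$$\theta\mapsto n^{-1/2}\sum_{k,i}\varepsilon_{k,i}u_k\,l(\theta;z_{k,i})$$
has sub-Gaussian increments in $L_2(\mathbb Q)$, where $\mathbb Q=\sum_{k,i}(u_k^2/n)\delta_{z_{k,i}}$ is a probability measure. Symmetrization and Dudley's inequality give $\mathbb EZ_u\le C\sqrt{d/n}$.

Changing $z_{k,i}$ changes $Z_u$ by at most $|u_k|/n$. Hence $Z_u-\mathbb EZ_u$ is sub-Gaussian with variance proxy $1/(4n)$. Take a $\frac12$-net of the unit sphere with at most $5^K$ points. Then $\rho\le2\max_uZ_u$ over the net, and the expected maximum is at most $C\sqrt{d/n}+\sqrt{K\ln5/(2n)}$. ∎

**Lemma 2.** The map $R_\pi$ is linear, and for every $a\in\mathbb R^K$,
$$\|R_\pi[y]-a\|_{A(\pi)}^2\le\int(y-\langle a,v\rangle)^2d\pi+\frac{\|a\|_2^2}n.$$

*Proof.* Linearity is immediate. The right side is a nonnegative quadratic function of $a$, with Hessian $2A(\pi)$ and minimizer $R_\pi[y]$. It therefore equals its minimum value plus the left side. ∎

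**Lemma 3.** Algorithm 1 makes $O(K\ln^2(Kn))$ calls, and $\pi_0$ has mass at most $1$. With probability at least $1-1/n$,
$$\sup_\theta\|v(\theta)\|_{A_0^{-1}}\le6K,\qquad\mathbb E_{\xi\sim\mathcal N(0,A_0^{-1})}\sup_\theta|\langle v(\theta),\xi\rangle|\le10K.\tag{4}$$

*Proof.* Updates keep the mass at most $1$. Put $\tau=1/(2K)$. An update replaces $A$ by some $A'\succeq(1-\tau)(A+\tau vv^\top)$, so
$$\det A'\ge(1-\tau)^K(1+4K\tau)\det A\ge\tfrac32\det A.$$
The determinant starts at $n^{-K}$. It never exceeds $(\operatorname{tr}A/K)^K\le(1+1/n)^K$. Hence there are at most $3K\ln(1+n)$ updates.

Call $A$ *good* if, with probability at least $3/4$ over $\xi\sim\mathcal N(0,A^{-1})$, both models $\widehat\theta(\pm\xi)$ satisfy $\|v\|^2_{A^{-1}}\le4K$. At a matrix that is not good, the algorithm stops with probability at most $e^{-N_0/4}$. By a union bound over the iterations, $A_0$ is good with probability at least $1-1/n$.

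Suppose $A_0$ is good, and let $Y=\sup_\theta|\langle v(\theta),\xi\rangle|$. This supremum is attained at one of $\widehat\theta(\pm\xi)$. Markov's inequality gives $\|\xi\|_{A_0}^2\le4K$ with probability at least $3/4$. By Cauchy–Schwarz, $\mathbb P(Y\le4K)\ge1/2$.

Each $\langle v(\theta),\xi\rangle$ is a centered Gaussian with standard deviation $\|v(\theta)\|_{A_0^{-1}}$. Since $\mathbb P(|\mathcal N(0,1)|\le2/3)<1/2$, the first bound in (4) follows. Thus $Y$ is a $6K$-Lipschitz function of the standard Gaussian $A_0^{1/2}\xi$, and its standard deviation is at most $6K$. A mean and a median differ by at most one standard deviation, so $\mathbb EY\le10K$. ∎

For $\xi\sim\mathcal N(0,A_0^{-1})$, let $V_w=v(\widehat\theta(w+\xi))$. Define $\bar x(w)=\mathbb EV_w$ and $\Sigma(w)=\mathbb EV_wV_w^\top$.

**Lemma 4.** Assume (4). Let $g^{(1)},\dots,g^{(T)}$ be any vectors with $\eta\|g^{(t)}\|_{A_0}\le1$, and put $w^{(t)}=\eta\sum_{s<t}g^{(s)}$. For every $\theta\in\Theta$,
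$$\sum_{t=1}^T\langle\bar x(w^{(t)})-v(\theta),g^{(t)}\rangle\le\frac{10K}\eta+2\eta\sum_{t=1}^T\|g^{(t)}\|_{A_0}\|g^{(t)}\|_{\Sigma(w^{(t)})}.$$

*Proof.* Let $\Phi(w)=\mathbb E\min_{\theta'}\langle v(\theta'),w+\xi\rangle$. Evaluating the objective for $w+\xi$ at the minimizer for $w+\eta g+\xi$ gives
$$\Phi(w+\eta g)-\Phi(w)\ge\eta\langle\bar x(w+\eta g),g\rangle.$$
Let $Z$ be the density of $\mathcal N(\eta g,A_0^{-1})$ with respect to $\mathcal N(0,A_0^{-1})$. If $\eta\|g\|_{A_0}\le1$, then
$$\mathbb E(Z(\xi)-1)^2=\exp(\eta^2\|g\|_{A_0}^2)-1\le4\eta^2\|g\|_{A_0}^2.$$
By a change of measure and Cauchy–Schwarz,
$$\langle\bar x(w+\eta g),g\rangle=\mathbb E\big[\langle V_w,g\rangle Z(\xi)\big]\ge\langle\bar x(w),g\rangle-2\eta\|g\|_{A_0}\|g\|_{\Sigma(w)}.$$
Sum over $t$, and use $\Phi(0)\ge-10K$ and $\Phi(w^{(T+1)})\le\langle v(\theta),w^{(T+1)}\rangle$. ∎

The last lemma is used for the lower bounds. For $a\in\mathbb R^D$ and $s>0$, define
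$$\varphi_s(a):=\max\{\langle a,x\rangle:\|x\|_\infty\le1,\ \|x\|_2\le s\}=\min_{a'}\big\{s\|a'\|_2+\|a-a'\|_1\big\}.$$
The equality is the usual duality formula for the support function of an intersection.

**Lemma 5.**

(a) Suppose a random $f\in\{\pm1\}^D$ satisfies $\mathbb P(\langle a',f\rangle>s\|a'\|_2)\le\delta$ for every fixed $a'$. Then $\mathbb P(\langle a,f\rangle>\varphi_s(a))\le\delta$ for every fixed $a$.

(b) There is a set $\mathcal M_s\subseteq\{\pm1\}^D$ of size at most $\lceil144(D+1)^2e^{4s^2}\rceil$ such that $\max_{h\in\mathcal M_s}\langle a,h\rangle\ge\varphi_s(a)$ for all $a\in\mathbb R^D$.

*Proof.* For (a), take the minimizing $a'$ and use $\langle a-a',f\rangle\le\|a-a'\|_1$.

For (b), let $E_a=\{h\in\{\pm1\}^D:\langle a,h\rangle\ge\varphi_s(a)\}$. We first bound its uniform measure $U(E_a)$ from below. Let $x$ attain $\varphi_s(a)$; then $a_ix_i\ge0$ for all $i$. Form $x'$ by replacing each coordinate with $|x_i|>1/2$ by its sign. Then $\|x'\|_2\le2s$ and $\langle a,x'\rangle\ge\varphi_s(a)$.

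Let $\nu$ be the product measure on $\{\pm1\}^D$ with mean $x'$, and let $Y=\langle a,h-x'\rangle$ for $h\sim\nu$. A random sign with mean $\mu\in[-\frac12,\frac12]$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$. The other coordinates are deterministic, so $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Hölder's inequality, $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. Also,
$$\tfrac12\mathbb E|Y|=\mathbb EY_+\le\sqrt{\mathbb EY^2\;\mathbb P(Y>0)}.$$
Therefore $\nu(E_a)\ge\mathbb P(Y\ge0)\ge1/12$, which also holds when $Y\equiv0$. By Cauchy–Schwarz,
$$\frac1{144}\le\nu(E_a)^2\le U(E_a)\prod_i(1+x_i'^2)\le U(E_a)\,e^{4s^2}.$$

Halfspaces in $\mathbb R^D$ have VC dimension $D+1$. By Sauer's lemma there are at most $2^{(D+1)^2}$ distinct sets $E_a$. A uniform sample of the stated size misses any given one with probability at most $e^{-(D+1)^2}$. Hence some sample meets all of them. ∎

## C Proofs of Main Theorems and Corollary

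### C.1 Proof of Theorem 1

The number of calls is at most $T(K+1)N$ plus the number in Lemma 3. If $T<K$, then $n_0<K$ or $n<2K^{3/2}$, and (3) is trivial. So assume $T\ge K$ and put $\alpha=\sqrt{K/T}\le1$. Then
$$\alpha\le\sqrt{K/n_0}+2\sqrt{K^{3/2}/n}.\tag{5}$$

Condition on the training data and on an output of Algorithm 1 that satisfies (4). Put $\bar\rho=(4\rho^2+K/n)^{1/2}$. We will prove that, conditionally,
$$\mathbb E\,\mathcal E(\bar\theta)\le162\alpha+3\bar\rho+(12K+4)G.\tag{6}$$
The theorem then follows from (5), Lemma 1 and Lemma 3, because the failure of (4) contributes at most $1/n$. We may assume $\bar\rho\le1$, since otherwise (6) is trivial.

Fix any $\theta^*\in\Theta$ and put $v^*=v(\theta^*)$. Choose $\lambda\in\Delta_K$ with $G(\lambda)=G$. We suppress the round index and write $\operatorname{Av}[X]=T^{-1}\sum_t\mathbb EX^{(t)}$. Let $\mathbb E_t$ denote expectation given everything before step 3 of round $t$.

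**Step 1: the regression estimates.** In each round, $\pi$ has mass at most $4$, and $A:=A(\pi)\succeq A_0$. Define
$$b_k=R_\pi[L_k]-e_k\quad(k\in\mathcal K),\qquad b_0=R_\pi\Big[L_0-\sum_{k\in\mathcal K}\lambda_kL_k\Big].$$
The data in step 3 are fresh, so
$$\mathbb E_tg_k=-b_k\quad(k\in\mathcal K),\qquad\mathbb E_tg_0=\lambda+\sum_{k\in\mathcal K}\lambda_kb_k+b_0.\tag{7}$$
Lemma 2, applied with $a=e_k$ or $a=0$, gives
$$\sum_{k\in\mathcal K}\|b_k\|_A^2\le\bar\rho^2,\qquad\|b_0\|_A\le2G,\qquad\|g_0\|_A^2\le4,\qquad\|g_k\|_A^2\le5.\tag{8}$$
For $k\in\mathcal K$, each $y_k(\theta)$ has conditional variance at most $1/(4m)$. Another application of Lemma 2 gives
$$\mathbb E_t\|g_k\|_A^2=\|b_k\|_A^2+\mathbb E_t\|R_\pi[y_k-L_k]\|_A^2\le\|b_k\|_A^2+\frac1m.\tag{9}$$
Finally, Jensen's inequality and the definition of $\pi$ imply that, for every $a\in\mathbb R^K$,
$$\langle x_k,a\rangle^2\le\int\langle v,a\rangle^2dP_k\le\begin{cases}\|a\|_A^2,&k=0,\\ \|a\|_A^2/(q_k+1/K),&k\in\mathcal K.\end{cases}\tag{10}$$

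**Step 2: the $K+1$ weight sequences.** We claim that
$$\operatorname{Av}[-\langle v^*,g_k\rangle]\le\operatorname{Av}[r_k]+76\alpha,\qquad k=0,\dots,K.\tag{11}$$
By (8), Lemma 4 applies to every realization of the sequence $g_k$. It remains to replace $\bar x(w_k)$ and $\Sigma(w_k)$ by their sample versions. Let
$$\kappa_1=\|x_k-\bar x(w_k)\|_{A_0^{-1}},\qquad\kappa_2=\Big\|A_0^{-1/2}\Big(\int vv^\top dP_k-\Sigma(w_k)\Big)A_0^{-1/2}\Big\|_F.$$
Given $w_k$, both are errors of averages of $N$ i.i.d. terms. By (4) and the second moment bound for such averages,
$$\mathbb E\kappa_1\le6K/\sqrt N\le6\alpha,\qquad\mathbb E\kappa_2\le36K^2/\sqrt N\le36.$$
Moreover, $\|g_k\|_{\Sigma(w_k)}\le\sigma_k+\sqrt{\kappa_2}\,\|g_k\|_{A_0}$. Hence
$$-\langle\bar x(w_k),g_k\rangle+2\eta\|g_k\|_{A_0}\|g_k\|_{\Sigma(w_k)}\le r_k+\sqrt5\,\kappa_1+10\eta\sqrt{\kappa_2}.$$
The last two terms have total expectation at most $26\alpha$. Since $10K/(\eta T)=50\alpha$, Lemma 4 gives (11).

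**Step 3: the controls bound the bias at $\theta^*$.** Let $k\in\mathcal K$. By (8) and (10), $|r_k|\le2\sigma_k\le2\sqrt{5K}$, so $\beta|r_k|\le1$. Apply $e^x\le1+x+x^2$ to each normalizing constant in step 6, take logarithms and sum over the rounds. This gives, for every $j\in\mathcal K$,
$$\operatorname{Av}[r_j]\le\frac{\ln K}{\beta T}+\operatorname{Av}\Big[\sum_{k\in\mathcal K}q_kr_k\Big]+\beta\operatorname{Av}\Big[\sum_{k\in\mathcal K}q_kr_k^2\Big].\tag{12}$$
Using (7)–(10), $\sum_k\sqrt{q_k}\le\sqrt K\le m$ and $\bar\rho\le1$, we obtain
$$\mathbb E_t\sum_{k\in\mathcal K}q_kr_k\le\sum_{k\in\mathcal K}\sqrt{q_k}\,\|b_k\|_A+2\eta\sum_{k\in\mathcal K}\sqrt{q_k}\Big(\|b_k\|_A^2+\frac1m\Big)\le\bar\rho+4\eta$$
and
$$\mathbb E_t\sum_{k\in\mathcal K}q_kr_k^2\le4\sum_{k\in\mathcal K}\mathbb E_t\|g_k\|_A^2\le4\Big(\bar\rho^2+\frac Km\Big)\le8\sqrt K.$$
Since $\ln K\le\sqrt K$, inequality (12) yields $\operatorname{Av}[r_j]\le\bar\rho+8\alpha$. With (7) and (11), this gives
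$$\operatorname{Av}[\langle v^*,b_j\rangle]\le\bar\rho+84\alpha\qquad\text{for every }j\in\mathcal K.\tag{13}$$

**Step 4: the target.** By (8) and (10), $2\eta\|g_0\|_{A_0}\sigma_0\le8\eta\le2\alpha$. Inequality (11) for $k=0$ therefore gives $\operatorname{Av}[\langle x_0-v^*,g_0\rangle]\le78\alpha$. By (4), (8) and (10),
$$\Big|\Big\langle x_0,\sum_{k\in\mathcal K}\lambda_kb_k+b_0\Big\rangle\Big|\le\bar\rho+2G,\qquad|\langle v^*,b_0\rangle|\le12KG.$$
Substitute (7), and average (13) with the weights $\lambda_j$. The result is
$$\operatorname{Av}[\langle x_0-v^*,\lambda\rangle]\le162\alpha+2\bar\rho+(12K+2)G.$$
The left side equals $\mathbb E\langle\lambda,v(\bar\theta)-v^*\rangle$. For every $\theta$ we have $|L_0(\theta)-\langle\lambda,v(\theta)\rangle|\le G+\rho$, and $2\rho\le\bar\rho$. Since $\theta^*$ was arbitrary, (6) follows. ∎

### C.2 A common argument for Theorems 2 and 3

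An ERM call is equivalent to maximizing $\langle a,h\rangle$ over $h\in\mathcal H$ for some $a\in\mathbb R^{\mathcal X}$. Put $J=K/2$, index the sources by $(j,\omega)\in[J]\times\{\pm1\}$, and let $\Lambda=\ln(100Q)\le8\ln Q$.

Both constructions use independent, uniformly random hidden vectors $u\in\{\pm1\}^J$ and $f\in\{\pm1\}^D$. Under the target, $x$ is uniform on $[D]$ and $\mathbb E[y\mid x]=\epsilon f(x)$. The class contains a classifier that equals $f$ on $[D]$. Every classifier $h$ therefore has
$$\mathcal E(h)=\frac\epsilon2\Big(1-\frac1D\sum_{x\in[D]}h(x)f(x)\Big)\in[0,\epsilon].$$

Each construction also has a *reference class* with a fixed oracle. Neither depends on $(u,f)$. The actual oracle returns the reference answer whenever that answer belongs to $\mathcal H$ and is optimal in $\mathcal H$. Otherwise it returns any optimal member of $\mathcal H$.

The *reference run* executes the learner with the actual data and coins but with the reference oracle. Given the data and coins, all of its queries and answers are fixed. By induction over the calls, the actual run coincides with it if all of those answers are valid for $\mathcal H$.

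In both constructions, at most $D/100$ points of $[D]$ are sampled. Given the data, $f$ is uniform on the other points. The reference run thus has expected excess risk at least $0.99\,\epsilon/2$. Consequently,
$$\mathbb P(\text{the two runs coincide})\ge0.9\quad\Longrightarrow\quad\mathbb E\,\mathcal E\ge0.495\,\epsilon-0.1\,\epsilon\ge\epsilon/4\tag{14}$$
for the actual run. The same lower bound then holds for some fixed $(u,f)$.

### C.3 Proof of Theorem 2

Let $D=100(n_0+2nK)^2$ and $\mathcal X=[D]$. For a small constant $c_1$, put
$$\epsilon=c_1\min\Big\{1,\sqrt{d/n_0},\sqrt{d/(n\Lambda)}\Big\},\qquad s=\epsilon\sqrt{n_0}+\sqrt{2\Lambda(1+4n\epsilon^2)}.$$
Under source $(j,\omega)$, $x$ is uniform and $\mathbb E[y\mid x]=\epsilon\,\omega u_jf(x)$. The $K/2$ sources $(j,u_j)$ equal the target.

The reference class is $\mathcal M_s$, and $\mathcal H=\mathcal M_s\cup\{f\}$. By Lemma 5(b),
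$$\log_2|\mathcal H|=O\big(\epsilon^2n_0+\Lambda n\epsilon^2+\Lambda+\ln D\big).$$
This is at most $d$ when $c_1$ is small enough and the constant in the hypothesis is large enough.

With probability at least $0.995$, all sampled inputs are distinct. Condition on such data and on the learner's coins. For distinct inputs, the labels are independent uniform signs whatever the value of $u$. Hence $u$ remains uniform after conditioning. Given $u$ as well, the coordinates of $f$ are independent. Their means are:

- $\epsilon y$ at a target example $(x,y)$;
- $\epsilon\omega u_jy$ at an example $(x,y)$ of source $(j,\omega)$;
- zero elsewhere.

Fix $a\in\mathbb R^D$. The conditional mean of $\langle a,f\rangle$ given $u$ has the form $\epsilon S_0+\epsilon\sum_ju_jS_j$. Here $S_0$ is a signed sum of $n_0$ coordinates of $a$, and $S_1,\dots,S_J$ are signed sums over disjoint sets of $4n$ coordinates. Thus $|S_0|\le\sqrt{n_0}\|a\|_2$ and $\sum_{j\ge1}S_j^2\le4n\|a\|_2^2$. Apply Hoeffding's lemma first to $f$ given $u$ and then to $u$. For $\zeta>0$,
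$$\mathbb Ee^{\zeta\langle a,f\rangle}\le\exp\Big(\zeta\epsilon\sqrt{n_0}\|a\|_2+\frac{\zeta^2}2(1+4n\epsilon^2)\|a\|_2^2\Big).$$
It follows that $\mathbb P(\langle a,f\rangle>s\|a\|_2)\le e^{-\Lambda}$.

By Lemma 5, $f$ strictly beats the reference answer to any given reference query with probability at most $e^{-\Lambda}$. The two runs therefore coincide with probability at least $0.995-Qe^{-\Lambda}>0.9$. Now apply (14). ∎

### C.4 Proof of Theorem 3

Let $D=100K^2n_0^2$ and $\mathcal X=([J]\times[K])\sqcup[D]$. For a small constant $c_1\le1/4$, put
$$\epsilon=c_1\min\Big\{1,\sqrt{d/n_0},K\bar G/\Lambda\Big\},\qquad s_0=\sqrt{2\Lambda}\ge2,\qquad s=\epsilon\sqrt{n_0}+s_0.$$
Under source $(j,\omega)$, $x$ is uniform on the block $\{j\}\times[K]$ and $\mathbb E[y\mid x]=\epsilon\omega$. These distributions do not depend on $(u,f)$. Let $\lambda$ be uniform on the sources $(j,u_j)$.

Write $h=(h^{\rm src},h^{\rm tgt})$ and $a=(a^{\rm src},a^{\rm tgt})$ according to the two parts of $\mathcal X$. Let $\mu(h)\in[-1,1]^J$ be the vector of block averages of $h^{\rm src}$. Then
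$$\Gamma(h):=\Big|L_0(h)-\sum_k\lambda_kL_k(h)\Big|=\frac\epsilon2\left|\frac{\langle\mu(h),u\rangle}J-\frac{\langle h^{\rm tgt},f\rangle}D\right|.$$

**The classes.** Let $\mathcal B$ consist of the sign patterns on $[J]\times[K]$ that have $\|\mu\|_2\le s_0+1$ and whose positive entries in each block form a cyclic interval, possibly empty or full. Then $|\mathcal B|\le K^{2J}=K^K$. The reference class is $\mathcal B\times\mathcal M_s$.

Let $h^*$ equal $u_j$ on block $j$ and $f$ on $[D]$, so that $\Gamma(h^*)=0$. Define
$$\mathcal H=\{h^*\}\cup\{h\in\mathcal B\times\mathcal M_s:\Gamma(h)\le\bar G\}.$$
By construction, $G\le\bar G$. Also $\log_2|\mathcal H|=O(K\ln K+\epsilon^2n_0+\Lambda+\ln D)$, which is at most $d$ for suitable constants.

Let $S\in\mathbb R^J$ be the vector of block sums of $a^{\rm src}$. We claim that
$$\max_{h^{\rm src}\in\mathcal B}\langle a^{\rm src},h^{\rm src}\rangle\ge\varphi_{s_0}(S).\tag{15}$$
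Take $x$ attaining $\varphi_{s_0}(S)$. Round $x_j$ to the grid $\{-1+2i/K:0\le i\le K\}$, upward if $S_j\ge0$ and downward otherwise. The resulting vector $\mu$ has $\|\mu\|_2\le s_0+2\sqrt J/K\le s_0+1$ and $\langle S,\mu\rangle\ge\varphi_{s_0}(S)$. In each block $j$, choose a uniformly shifted cyclic interval of length $K(1+\mu_j)/2$. This gives a random member of $\mathcal B$ whose expected inner product with $a^{\rm src}$ is $\langle S,\mu\rangle$. That proves (15).

**The two runs.** The target inputs are distinct with probability at least $0.995$. Condition on such data and on the coins. Then $u$ is uniform. The coordinates of $f$ are independent, with mean $\epsilon y$ at target examples and zero elsewhere.

Consider a reference query $a$ and its reference answer $h$. By Hoeffding's inequality and Lemma 5(a), the following four bounds hold together with probability at least $1-6e^{-\Lambda}$:
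$$\langle S,u\rangle\le\varphi_{s_0}(S),\qquad\langle a^{\rm tgt},f\rangle\le\varphi_s(a^{\rm tgt}),$$
$$|\langle\mu(h),u\rangle|\le s_0(s_0+1),\qquad|\langle h^{\rm tgt},f\rangle|\le n_0+s_0\sqrt D.$$
The first two, together with (15) and Lemma 5(b), give $\langle a,h^*\rangle\le\langle a,h\rangle$. The last two give
$$\Gamma(h)\le\frac{\epsilon(2s_0+1)(s_0+1)}{2K}\le\frac{4\epsilon\Lambda}K\le\bar G.$$
Thus $h$ belongs to $\mathcal H$ and is optimal there. The runs coincide with probability at least $0.995-6Qe^{-\Lambda}>0.9$, and (14) applies. ∎

### C.5 Proof of Corollary 1

For the upper bound, choose between Algorithm 2 and one ERM call on the target sample, according to which has the smaller guarantee. The latter has expected excess risk $O(\sqrt{d/n_0})$, by the argument of Lemma 1 with a single node.

For the lower bound, we use the classical agnostic bound [2, Chapter 5]. For the class of all labelings of $J$ points, every learner with $M$ i.i.d. examples has expected excess risk at least $c\min\{1,\sqrt{J/M}\}$ under some distribution on those labeled points.

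First take $J=K/2\le d$, and let the sources be the point masses at the $K$ labeled points. Every target on these points is a mixture of the sources, and the source data carry no information. This gives $c\min\{1,\sqrt{K/n_0}\}$.

Next take $J=d$, let $p_1=p_0$, and fix the other sources. Only $n_0+2n$ examples are informative. This gives $c\min\{1,\sqrt{d/n_0},\sqrt{d/n}\}$.

Both bounds hold with $G=0$ and unlimited calls, and their maximum is at least $c\,r(0)$. For $\bar G>0$, Theorem 3 supplies a third bound. The maximum of the three is at least $c\,r(\bar G/\ln Q)$. ∎

### C.6 Proof of Theorem 4

Let $J=K/2$, and let $u$ be uniform in $\{\pm1\}^J$. Source $(j,\omega)$ is the point mass at $z=(j,\omega)$. The target is the uniform mixture of the sources $(j,u_j)$. The class consists of a model $\theta^*$ and one model $\theta_I$ for each $I\subset[J]$ with $|I|=J/2$. Their losses are
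$$l(\theta^*;(j,\omega))=\mathbf 1[\omega\ne u_j],\qquad l(\theta_I;(j,\omega))=\tfrac14\mathbf 1[j\notin I].$$
Thus $L_0(\theta^*)=0$ and $L_0(\theta_I)=1/8$. Empirical and population source risks coincide.

Fix $w\in\Delta_K$ and let $a_j=w_{j,+}+w_{j,-}$. The best model other than $\theta^*$ is $\theta_I$, where $I$ indexes the $J/2$ largest $a_j$ and ties are broken by a fixed rule. The oracle returns this model unless $\theta^*$ is strictly better.

Put $\tau=\min_{j\in I}a_j$. If $\tau=0$, then $\theta_I$ has weighted loss zero and is returned. Otherwise, let $a_j'=\min\{a_j,\tau\}$ and $S=\sum_ja_j'\ge\tau J/2$. The weighted loss of $\theta_I$ is at most $S/4$. The weighted loss of $\theta^*$ is at least $\sum_{j:a_j>0}a_j'Z_j$, where the variables $Z_j=w_{j,-u_j}/a_j\in[0,1]$ are independent with mean $1/2$. Since $\sum_ja_j'^2\le\tau S$, Hoeffding's inequality gives
$$\mathbb P(\theta^*\text{ is returned})\le\exp\Big(-\frac{2(S/4)^2}{\tau S}\Big)\le e^{-K/32}.$$

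Now run the search with an oracle that never returns $\theta^*$. The losses of the models $\theta_I$ do not depend on $\omega$, so the queries of this run are independent of $u$. By a union bound, the actual run coincides with it with probability at least $1/2$. In that event the output is some $\theta_I$, whose excess risk is $1/8$. The expected excess risk is therefore at least $1/16$ on average over $u$, and hence for some fixed $u$. ∎
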